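\documentclass{amsart}

\usepackage{amsfonts,amssymb}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[Absolute value equations]{On the number of iterations before termination of the generalized Newton method for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65H10; Secondary 90C33, 65Y20}

\keywords{Absolute value equation; Generalized Newton method; Finite termination; Worst-case complexity.}

\begin{abstract}
We ask how many iterations the generalized Newton method (GNM) for $Ax-|x|=b$ can take, in exact arithmetic, when it terminates with a solution. The method uses the three signs $-1,0,1$, so $3^n$ is an obvious bound in dimension $n$. If no iterate has a zero component, which is the generic situation, the maximum is exactly $2^n$. In general, we prove that it lies between $6^{n/2-o(n)}$ and $((3+\sqrt5)/2)^n+n$. For equations that are uniquely solvable for every $b$, it lies between $5^{n/2-o(n)}$ and $(1+\sqrt2)^n+n$. The last lower bound holds even when $\|A^{-1}\|$ and $\rho(|A^{-1}|)$ are both below $1/2+\varepsilon$, for any fixed $\varepsilon>0$. Thus, for exceptional data, a terminating run of GNM is exponentially longer than a search through all $2^n$ orthants.
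\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) is
\begin{equation}\label{AVE}
Ax-|x|=b.
\end{equation}
It is closely tied to the linear complementarity problem \cite{MM06}. A standard way to solve it is the generalized Newton method (GNM) of Mangasarian \cite{M09},
\begin{equation}\label{GNM}
x^{i+1}=(A-D(x^i))^{-1}b,\qquad D(x)=\diag(\sign(x)),
\end{equation}
in which $\sign(0)=0$.

Guo \cite[Corollary 9]{G24}, extending an observation in \cite{ZW09}, showed that a convergent sequence \eqref{GNM} always reaches a solution after finitely many steps. He also showed that the sign $0$ costs nothing when $A-I$ is a nonsingular $M$-matrix. The bound of $2n+2$ iterations in \cite{T22}, which lets each sign pass through all three values, can be reduced to $n+2$ \cite[Theorem 13]{G24}. This suggests a question for general $A$. Counting sign vectors gives the bound $3^n$, whereas versions of the method with two signs have the bound $2^n$ \cite{ABH23,GBRS15}. Can the third sign be ignored here as well? If not, is $3^n$ the correct order?

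The earlier work closest to this question is as follows. With two signs, the method needs at most $n+1$ iterations when $\|A^{-1}\|_\infty<1/2$ \cite{GBRS15,RR20}. It may cycle on uniquely solvable problems \cite{BG12}, even when this norm is arbitrarily close to $1/2$ \cite{GBRS15}. Exponentially long runs are known for methods that change one sign at a time \cite{CX26,Mu78}, for an analogue of GNM on abstract orientations of the cube \cite{SS05}, and for policy iteration, where they are obtained by simulating a counter \cite{Fe10,Fr09}. We have not found results on the worst-case growth rate for \eqref{GNM}, or on how it is affected by the sign $0$.

In this paper, we show that the answer to both questions is no. Let $T(n)$ be the largest number of iterations in a terminating run of GNM in dimension $n$. Let $T_{\rm reg}(n)$ be the same maximum over those $A$ for which \eqref{AVE} has a unique solution for every $b$, and let $T^*(n)$ be the maximum over runs in which no iterate has a zero component. We prove that $T^*(n)=2^n$ and that
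\begin{align}
5^{n/2-o(n)}&\le T_{\rm reg}(n)\le (1+\sqrt2)^n+n,\label{main1}\\
6^{n/2-o(n)}&\le T(n)\le \Bigl(\frac{3+\sqrt5}{2}\Bigr)^n+n.\label{main2}
\end{align}
These bounds do not determine the last two growth rates. They do separate the three cases from each other and from $3^n$, since
$$
2<\sqrt5<1+\sqrt2<\sqrt6<\frac{3+\sqrt5}{2}<3 .
$$
The lower bound in \eqref{main1} already holds just above the threshold $1/2$ mentioned above.

{\bf Notation.}
The vector of ones is $e$ and the $j$th unit vector is $e_j$. The number of zero components of $x$ is $z(x)$. A sign vector is a vector with components in $\{-1,0,1\}$. The cyclic shift matrix $Z$ is given by $Ze_j=e_{j+1}$, with indices taken modulo the dimension. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, $\rho$ for the spectral radius, and $\oplus$ for the direct sum. All computations are in exact arithmetic.

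\section{Preliminaries}
\label{sec2}

The AVE \eqref{AVE} has a unique solution for every $b$ if and only if the interval matrix $[A-I,A+I]$ is regular, that is, contains no singular matrix \cite{WL18,ZW09}. For $0<\varepsilon\le 1/2$, this is the case when
\begin{equation}\label{eps}
\|A^{-1}\|<\tfrac12+\varepsilon\quad\text{and}\quad \|A^{-1}\|_\infty<\tfrac12+\varepsilon .
\end{equation}
The second inequality implies $\rho(|A^{-1}|)<1/2+\varepsilon$.

A \emph{run} of length $k$ is a sequence $x^0,\ldots,x^k$ satisfying \eqref{GNM}, with $A-D(x^i)$ nonsingular for $0\le i<k$. It is \emph{terminating} if $x^k$ solves \eqref{AVE} and no earlier iterate does. The iterates of a terminating run are distinct, since a repetition would make $x^k$ appear earlier. A run is \emph{zero-free} if $z(x^i)=0$ for all $i$. We write $T_\varepsilon(n)$ and $T^*_\varepsilon(n)$ for the maxima $T(n)$ and $T^*(n)$ restricted to matrices satisfying \eqref{eps}.

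If $x^i$ is a solution and $x^{i+1}$ is defined, then $x^{i+1}=x^i$. Moreover, for $i\ge1$,
\begin{equation}\label{res}
Ax^i-|x^i|-b=\bigl(D(x^{i-1})-D(x^i)\bigr)x^i .
\end{equation}
Hence $x^i$ is a solution exactly when $x^{i-1}$ and $x^i$ have the same signs on the support of $x^i$; see \cite[Proposition 7]{G24}.

For the upper bounds we need a weighted form of the usual count of the points where a polynomial does not vanish.

\begin{lem}\label{poly}
Let $0<\theta<1$, and let $f$ be a nonzero polynomial in $m\ge0$ variables, of degree at most one in each. Then the sum of $\theta^{z(s)}$ over all $s\in\{-1,0,1\}^m$ with $f(s)\ne0$ is at least $(1+\theta)^m$.
\end{lem}

\begin{proof}
The case $m=0$ is clear. For $m\ge 1$, write $f=s_mg+h$, where $g$ and $h$ do not involve $s_m$. One of $g,h$ is a nonzero polynomial, and we apply the induction hypothesis to it. At each point where it does not vanish, $f$ vanishes for at most one value of $s_m$. The remaining values have total weight at least $1+\theta$.
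\end{proof}

For the lower bounds we use another form of the iteration, in which the right-hand side may change from step to step. Put $E(x)=\frac12(I-D(x))$ and consider
\begin{equation}\label{drv}
x^k=c^k+Bp^k,\qquad p^k=E(x^{k-1})x^k .
\end{equation}
Step $k$ is \emph{well defined} if $I-BE(x^{k-1})$ is nonsingular. It depends on $x^{k-1}$ only through its signs, and multiplying $c^k$ by a positive number does not change the signs of $x^k$. Note also that $p^k_j=0$ whenever $x^{k-1}_j>0$.

\begin{lem}\label{form}
Let $B$ be nonsingular and $A=I-2B^{-1}$; equivalently, let $A-I$ be nonsingular and $B=2(I-A)^{-1}$. Then \eqref{drv} is equivalent to $(A-D(x^{k-1}))x^k=b^k$, where $b^k=-2B^{-1}c^k$. In particular, \eqref{drv} with constant $c^k$ is GNM for an AVE with the matrix $A$.
\end{lem}

\begin{proof}
We have $-\frac12B(A-D(x))=I-BE(x)$ for every $x$.
\end{proof}

\section{Zero-free runs and upper bounds}
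\label{sec3}

For a fixed $A$, each component of each of the finitely many possible iterates $(A-\diag(s))^{-1}b$ is a nonzero linear function of $b$. Thus runs are zero-free for almost all $b$ and $x^0$. We settle this case first. An example with $n=2$ and four iterations is given in \cite[Remark 2]{G24}.

\begin{thm}\label{generic}
$T^*(n)=2^n$ for every $n\ge1$.
\end{thm}

\begin{proof}
In a terminating run of length $k$, the vectors $x^0,\ldots,x^{k-1}$ have distinct signs, since $x^1,\ldots,x^k$ are distinct. So $T^*(n)\le2^n$.

For the reverse inequality, define linear functions of $(x,\lambda)\in\mathbb R^n\times\mathbb R$ by
$$
g_1=-\bigl(n+\tfrac12\bigr)\lambda,\qquad g_{j+1}=\lambda+\tfrac12(g_j+x_j)\quad(1\le j\le n).
$$
The coefficient of $\lambda$ in $g_{n+1}$ is $2-(n+\frac52)2^{-n}>0$. The equation $g_{n+1}=1$ therefore determines $\lambda$ as an affine function of $x$. With this $\lambda$, define $A$ and $b$ by $Ax-b=[g_1,\ldots,g_n]^T$.

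Let $s\in\{-1,1\}^n$. The system $(A-\diag(s))x=b$ says that $x_j=s_jg_j$ for $1\le j\le n$. Hence $g_j=\lambda\gamma_j$, where
$$
\gamma_1=-\bigl(n+\tfrac12\bigr),\qquad
\gamma_{j+1}=\begin{cases}1+\gamma_j,& s_j=1,\\ 1,& s_j=-1.\end{cases}
$$
No $\gamma_j$ is zero, and $g_{n+1}=1$ gives the unique solution $x_j=s_j\gamma_j/\gamma_{n+1}$.

Suppose that $s\ne e$, and let $l$ be the first index with $s_l=-1$. Then $\gamma_j<0$ for $j\le l$ and $\gamma_j>0$ for $j>l$. So $\sign(x)$ is obtained from $s$ by reversing its first $l$ components. If $-1$ and $1$ are read as the binary digits $0$ and $1$, least significant first, this adds one to the number represented by $s$. If $s=e$, then all $\gamma_j$ are negative and $x>0$.

Starting from $x^0=-e$, the iterates $x^0,\ldots,x^{2^n-1}$ thus pass through all open orthants. By \eqref{res}, the first solution is $x^{2^n}$.
\end{proof}

Once zero components occur, the bound $2^n$ fails.

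\begin{example}
Let
$$
A=\left[\begin{array}{cc}-3&3\\-3&4\end{array}\right],\quad
b=\left[\begin{array}{c}-1\\-1\end{array}\right],\quad
x^0=\left[\begin{array}{c}-1\\0\end{array}\right].
$$
The iterates $x^1,\ldots,x^6$ are
$$
\left[\begin{array}{c}-1\\-1\end{array}\right],\
\left[\begin{array}{c}2\\1\end{array}\right],\
\left[\begin{array}{c}0\\-1/3\end{array}\right],\
\left[\begin{array}{c}1/3\\0\end{array}\right],\
\left[\begin{array}{c}1/7\\-1/7\end{array}\right],\
\left[\begin{array}{c}2/11\\-1/11\end{array}\right].
$$
Only $x^6$ is a solution, so $T(2)\ge6$.
\end{example}

On the other hand, zeros limit the length of a run. If $x^i_j=0$, then the sign of $x^{i-1}_j$ plays no part in the equation for $x^i$, as noted in the proof of \cite[Proposition 7]{G24}. An iterate with many zeros therefore uses up many sign vectors. We make this precise by a weighted count in the manner of Kraft's inequality.

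\begin{thm}\label{upper}
Let $x^0,\ldots,x^k$ be a run in which $x^1,\ldots,x^k$ are distinct. Then
$$
k\le\Bigl(\frac{3+\sqrt5}{2}\Bigr)^n+z(x^0).
$$
If $A-\diag(s)$ is nonsingular for every sign vector $s$, and in particular if $[A-I,A+I]$ is regular, then $k\le(1+\sqrt2)^n+z(x^0)$.
\end{thm}

\begin{proof}
Let $0<\theta<1$ and give each sign vector $s$ the weight $\theta^{z(s)}$. The total weight is $(2+\theta)^n$. Put $z_i=z(x^i)$, and for $1\le i\le k$ let
$$
C_i=\{s\in\{-1,0,1\}^n:\ s_j=\sign(x^{i-1}_j)\text{ for all }j\text{ with }x^i_j\ne0\}.
$$
Let $C_i'$ consist of those $s\in C_i$ for which $A-\diag(s)$ is nonsingular. Every $s\in C_i$ satisfies $(A-\diag(s))x^i=b$. Since the $x^i$ are distinct, the sets $C_i'$ are disjoint.

The vectors in $C_i$ have $z_i$ free components, and at most $z_{i-1}$ of their fixed components are zero. As a polynomial in the free components, $\det(A-\diag(s))$ has degree at most one in each, and it does not vanish at $s=\sign(x^{i-1})$. By Lemma \ref{poly}, the weight of $C_i'$ is at least $\theta^{z_{i-1}}(1+\theta)^{z_i}$. For the first assertion we take $\theta=(\sqrt5-1)/2$, so that $1+\theta=1/\theta$.

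For the second assertion, $C_i'=C_i$ has weight at least $\theta^{z_{i-1}}(2+\theta)^{z_i}$. Here we take $\theta=\sqrt2-1$, so that $2+\theta=1/\theta$.

In both cases $-1<\ln\theta<0$. Using $\theta^t\ge1+t\ln\theta$, we get
$$
(2+\theta)^n\ge\sum_{i=1}^k\theta^{z_{i-1}-z_i}\ge k+(z_0-z_k)\ln\theta\ge k-z_0 .
$$
This gives both bounds.
\end{proof}

The upper bounds in \eqref{main1} and \eqref{main2} follow. Theorem \ref{upper} also bounds the number of distinct iterates when GNM cycles.

\section{AVEs with long terminating runs}
\label{sec4}

The lower bounds are obtained in three stages. We first find systems that can store many sign vectors when they are supplied with suitable right-hand sides. We then assemble copies of such a system into a counter with a periodic right-hand side. Finally, we let a cycle of GNM generate this right-hand side, and we stop the cycle when the counter overflows.

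We say that a sequence of steps \eqref{drv} \emph{leads from $\sigma$ to $\sigma'$} if, starting with the sign vector $\sigma$, all steps are well defined and the last iterate has the sign vector $\sigma'$. A \emph{register} of dimension $d$ consists of a nonsingular $B\in\mathbb R^{d\times d}$, a set of $N\ge2$ sign vectors called \emph{states}, an integer $Q\ge2$, and vectors $h^t,w^t\in\mathbb R^d$ and subspaces $U^t\subseteq\mathbb R^d$ for $1\le t\le Q$, with two properties.

\smallskip\noindent
(R1): For every state $\sigma$ and all sufficiently small $u^t\in U^t$, the $Q$ steps with $c^t=h^t+u^t$ lead from $\sigma$ to $\sigma$.

\noindent
(R2): For all states $\sigma,\sigma'$ there are $u^t\in U^t$ such that the $Q$ steps with $c^t=w^t+u^t$ lead from $\sigma$ to $\sigma'$.

\smallskip
The vectors $h^t$ and $w^t$ do not depend on the states. Thus the same signals $u^t$ can rewrite one copy of the register, while other copies, supplied with large multiples of $h^t$, keep their states. The register is \emph{zero-free} if the states and the iterates in (R1) and (R2) have no zero components. We call $A=I-2B^{-1}$ its \emph{AVE matrix}. By Lemma \ref{form}, the two properties may be checked in terms of $A$. The right-hand sides may be described in any linear coordinates, and these coordinates may depend on $t$.

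\begin{lem}\label{six}
There is a register of dimension $2$ with $6$ states.
\end{lem}

\begin{proof}
Take $A=-\frac14ee^T\in\mathbb R^{2\times2}$, for which $A-I$ is nonsingular. With $f=-b$, a step from the sign vector $s$ solves
$$
s_jx_j+\tfrac14(x_1+x_2)=f_j\qquad(j=1,2).
$$
The determinant $s_1s_2+\frac14(s_1+s_2)$ vanishes only for $s=0$. The states are the four vectors $(\pm1,\pm1)$ together with $(1,0)$ and $(0,1)$. We take $Q=4$ and, in terms of $f$,
$$
h^t=e,\qquad w^t=e_1,\qquad U^t={\rm span}\{e\}.
$$

For $f=e$, a state $s$ without zeros gives $x=s/(1+\frac14(s_1+s_2))$, whose sign vector is $s$. The states $(1,0)$ and $(0,1)$ give $x=(0,4)$ and $x=(4,0)$, respectively. A small $u^t\in U^t$ only rescales $f$. This proves (R1).

As $f$ ranges over $e_1+U^t$, the new iterate ranges over the whole line $s_1x_1-s_2x_2=1$. From a state $s$ without zeros we can therefore move to any of the points
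$$
(2s_1,s_2),\qquad(-s_1,-2s_2),\qquad(s_1/2,-s_2/2).
$$
That is, we can keep both signs, reverse both, or reverse the second. The moves $(1,0)\to(1,1)$ and $(0,1)\to(1,-1)$ are also possible, and so are their reverses. Hence one step leads to some state without zeros, two more steps lead to any prescribed state without zeros, and a fourth step leads to any prescribed state. This proves (R2).
\end{proof}

In this register $A$ is singular, and two sign vectors containing a zero replace each other. In the next one, the stored information travels around a ring instead.

\begin{lem}\label{ring}
For every $m\ge1$ there is a register of dimension $d=2m+1$ with $5^m$ states and with AVE matrix $6Z^T$. There is also a zero-free register with the same matrix and $4^m$ states.
\end{lem}

\begin{proof}
Let $A=6Z^T$ and number the components $0,\ldots,2m$. Since $\|A^{-1}\|_\infty=1/6$, the matrix $A-I$ is nonsingular and every step is well defined. A step reads $x^t=\frac16Zb^t+\frac16ZD(x^{t-1})x^t$. In the moving coordinates $y^t_j=x^t_{j+t}$ it becomes
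\begin{equation}\label{mov}
y_j=f_j+\tfrac16s_jy_{j-1}\qquad(j\bmod d),
\end{equation}
where $y=y^t$, $s=\sign(y^{t-1})$, and $f$ is a cyclic shift of $b^t/6$. We will take $Q$ to be a multiple of $d$, so that $y^0=x^0$ and $y^Q=x^Q$.

The states are the sign vectors $s$ with $s_0=1$ and
$$
(s_{2i-1},s_{2i})\in\{(\pm1,\pm1),(0,1)\}\qquad(1\le i\le m).
$$
In terms of $f$, each $U^t$ consists of the vectors whose odd-numbered components vanish. Each $h^t$ is given by $f_{2i}=100^{-i}$ for $0\le i\le m$ and $f_{2i-1}=0$ for $1\le i\le m$.

To prove (R1), consider one step with this $f$ from a state $s$, and put $s'=\sign(y)$. From \eqref{mov} we have $\|y\|_\infty\le6/5$, and so $y_0\ge4/5$. Suppose that $|y_{2i-2}|\ge\frac45\,100^{-(i-1)}$. We have
$$
y_{2i-1}=\tfrac16s_{2i-1}y_{2i-2},\qquad y_{2i}=100^{-i}+\tfrac1{36}s_{2i}s_{2i-1}y_{2i-2}.
$$
If $s_{2i-1}=0$, then $(s'_{2i-1},s'_{2i})=(0,1)$. Otherwise the last term has modulus greater than $2\cdot100^{-i}$, and
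$$
s'_{2i-1}=s'_{2i-2}s_{2i-1},\qquad s'_{2i}=s'_{2i-1}s_{2i}.
$$
In both cases $|y_{2i}|\ge100^{-i}$, so by induction these formulas hold for all $i$. They show that $s'$ is a state and that $s$ can be recovered from $s'$. Thus $s\mapsto s'$ is a permutation of the states. Adding a small vector of $U^t$ to $f$ does not change $s'$, because $y_{2i-1}$ remains exactly zero when $s_{2i-1}=0$. Now (R1) holds if $Q$ is a common multiple of $d$ and the order of this permutation. Note that $Q\ge3$.

To prove (R2), observe that for given $s$ and given odd-numbered $f_j$, the even-numbered $y_j$ can be prescribed arbitrarily. Indeed, \eqref{mov} then determines first the odd-numbered $y_j$ and next the required even-numbered $f_j$. In terms of $f$, take $w^t=e$ for $t<Q$ and $w^Q=0$. Let $\sigma'$ be the target state. In steps $1,\ldots,Q-2$ prescribe $y_{2i}=1$ for all $i$, which gives $y>0$. In step $Q-1$ prescribe $y_{2m}=1$ and
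$$
y_{2i-2}=6(\sigma'_{2i-2}\sigma'_{2i-1}-1)\qquad(1\le i\le m),
$$
which gives $y_{2i-1}=\sigma'_{2i-2}\sigma'_{2i-1}$. In step $Q$ prescribe $y_{2i}=\sigma'_{2i}$ for all $i$, which gives $y_{2i-1}=\sigma'_{2i-1}/6$. The final sign vector is $\sigma'$.

For the zero-free register, keep only the $4^m$ states without zeros, which are permuted among themselves. Keep $h^t$, $w^t$ and $Q$, and take $U^t=\mathbb R^d$. Then (R1) holds by continuity. For (R2), choose $f$ so that $y=\sigma'$ in every step.
\end{proof}

We now build the counter. Apart from the copies of the register, it uses a number of components that does not depend on the number of copies.

\begin{lem}\label{counter}
Let a register and an integer $G\ge1$ be given. Put
$$
P=2QG,\qquad K=N^GP+1,\qquad \Lambda=N+2+2N(2Q-1),
$$
and let $B_0=B\oplus\cdots\oplus B\oplus\frac14I_\Lambda$, with $G$ copies of $B$. For every sufficiently small $\delta>0$ there are a matrix $B_\delta=B_0+O(\delta)$, a sequence $c^1,c^2,\ldots$ of period $P$, a vector $x^0$ and an index $\omega$ such that the iteration \eqref{drv} with the matrix $B_\delta$ has the following properties.
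\begin{enumerate}
\item[(a)] $I-B_0E(x^k)$ and $I-B_\delta E(x^k)$ are nonsingular for $0\le k\le K$.
\item[(b)] The numbers $o_k=\frac34\delta p^k_\omega$, $1\le k\le K$, belong to $\{0,1\}$. If $k<K$ and $k\equiv1$ or $2\pmod P$, then $o_k=0$. Also $o_K=1$ and $x^K_\omega>0$.
\item[(c)] If the register is zero-free, then $x^0,\ldots,x^K$ have no zero components.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Reading a state.} To each state assign the vector $p^1$ produced by one step from it with $c^1=h^1$. If two states gave the same $p^1$, they would give the same $x^1=h^1+Bp^1$, and by (R1) they would be equal. So these $N$ vectors are distinct. We can therefore number the states $\sigma^0,\ldots,\sigma^{N-1}$, with assigned vectors $\pi^0,\ldots,\pi^{N-1}$, and choose $v\in\mathbb R^d$ and numbers $\tau_r$ so that
$$
\tau_0<v^T\pi^0<\tau_1<\cdots<\tau_{N-1}<v^T\pi^{N-1}<\tau_N .
$$
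For $0\le r<N$ and $\kappa\in\{0,1\}$, let $u^t(r,\kappa)$ be vectors as in (R2) that lead from $\sigma^r$ to $\sigma^{(r+\kappa)\bmod N}$. Choose $\eta>0$ so small that the vectors $\eta u^t(r,\kappa)$ are admissible in (R1) and
\begin{equation}\label{eta}
\eta G\max_r|v^T\pi^r|<\min_{r,l}|v^T\pi^r-\tau_l| .
\end{equation}

\emph{The system.} Divide time into \emph{rounds} of $2Q$ steps. The copies $1,\ldots,G$ of the register are \emph{active} in turn, for one round each, and this order is repeated with period $P$. We omit the iteration index and write $x_{(g)},p_{(g)},c_{(g)}$ for the parts of $x,p,c$ that belong to copy $g$. During a round, $c_{(g)}$ runs through
\begin{align*}
&h^1,\ldots,h^Q,\ w^1,\ldots,w^Q&&\text{if copy $g$ is active},\\
&\eta h^1,\ldots,\eta h^Q,\ \eta^{-1}h^1,\ldots,\eta^{-1}h^Q&&\text{otherwise}.
\end{align*}

The other $\Lambda$ components are called \emph{switches}. A switch $\ell$ has the equation and the \emph{output}
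\begin{equation}\label{sw}
x_\ell=c_\ell+\tfrac14p_\ell-\delta J_\ell,\qquad [\ell]=\tfrac34\delta p_\ell,
\end{equation}
where its \emph{input} $J_\ell$ is a linear function of $p$. Each switch is \emph{tested} in one step of every round. In that step $c_\ell$ is $\delta$ times its \emph{threshold}, and in all other steps $c_\ell=1/\delta$. The switches are listed below. For the switches $\beta$, the indices range over $0\le r<N$ and $\kappa\in\{0,1\}$, and we put $\omega=\beta_{N-1,1,2Q}$.
$$
\begin{array}{l|c|l|l}
\text{switch}&\text{test step}&\text{input}&\text{threshold}\\ \hline
\alpha_r\ (0\le r\le N)&1&\sum_gv^Tp_{(g)}&\tau_r\\
\chi&1&[\omega]&\pm1/2\\
\beta_{r,0,2}&2&[\alpha_r]-[\alpha_{r+1}]-[\chi]&1/2\\
\beta_{r,1,2}&2&[\alpha_r]-[\alpha_{r+1}]+[\chi]&3/2\\
\beta_{r,\kappa,t}\ (3\le t\le2Q)&t&[\beta_{r,\kappa,t-1}]&1/2
\end{array}
$$
The threshold of $\chi$ is $-1/2$ when copy $1$ is active and $1/2$ otherwise. The equation of copy $g$ is
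\begin{equation}\label{copy}
x_{(g)}=c_{(g)}+Bp_{(g)}+\sum_{r,\kappa}\sum_{t=1}^Q[\beta_{r,\kappa,Q+t-1}]\,u^t(r,\kappa).
\end{equation}
Together, \eqref{sw} and \eqref{copy} have the form \eqref{drv} with a matrix $B_\delta=B_0+O(\delta)$.

There are finitely many matrices $E(x)$. So, for small $\delta$, the matrix $I-B_\delta E(x)$ is nonsingular whenever $I-B_0E(x)$ is. We will see that the copies only perform steps occurring in (R1) and (R2), up to positive factors. This gives (a), and it suffices to exhibit a solution of the equations at each step.

\emph{One round.} A switch that was positive in the previous step has output $0$. If such a switch is tested, it becomes negative when its input exceeds its threshold; we then say that it \emph{fires}. If the input is below the threshold, it stays positive. In the step after firing, its output is $1-\delta^2J_\ell$ by \eqref{sw}. All inputs occurring below are bounded independently of $\delta$. Hence, for small $\delta$, a switch is positive in every step in which it is not tested.

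Suppose that at the start of a round every copy is in a state, the active one in $\sigma^r$. Suppose also that all switches are positive, except that one switch with test step $2Q$ may be negative.

In step $1$, a switch that was negative has input $0$, and so its output is exactly $1$. This output does not occur in \eqref{copy}. By \eqref{eta}, the sum $\sum_gv^Tp_{(g)}$ lies strictly between $\tau_r$ and $\tau_{r+1}$. Thus $\alpha_l$ fires exactly for $l\le r$. The switch $\chi$ fires exactly when copy $1$ is active or $\omega$ fired in the previous round. Put $\kappa=1$ if $\chi$ fires, and $\kappa=0$ otherwise.

In step $2$, the switches that fired have output $1+O(\delta^2)$, and all other outputs are $0$. Again the sum in \eqref{copy} vanishes. By the table, the only switch that fires is $\beta_{r,\kappa,2}$.

In step $t$, $3\le t\le2Q$, the only nonzero output is that of $\beta_{r,\kappa,t-1}$. The input of this switch consists of other outputs, so it is $0$, and the output is exactly $1$. Hence $\beta_{r,\kappa,t}$ is the only switch that fires.

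The sum in \eqref{copy} is therefore $0$ in steps $1,\ldots,Q$, and it is exactly $u^t(r,\kappa)$ in step $Q+t$. By (R1), every copy is back in its state after step $Q$. By (R2), the active copy ends the round in $\sigma^{(r+\kappa)\bmod N}$. The other copies receive the right-hand sides $\eta^{-1}(h^t+\eta u^t(r,\kappa))$ and keep their states by (R1). Our suppositions thus hold at the start of the next round. The switch $\omega$ fires exactly when $r=N-1$ and $\kappa=1$.

\emph{Counting.} Regard the states of the copies as the digits of a number in base $N$, with copy $1$ least significant. Then $\kappa$ is the carry, and each period of $P$ steps adds one modulo $N^G$. Start with all digits $0$ and all switches positive. The number $o_k$ is the output of $\omega$, so it is $1$ if $\omega$ fired at time $k-1$ and $0$ otherwise. Now $\omega$ can fire only at the end of a round. It fires at the end of a period only on overflow, and this first happens at time $N^GP=K-1$. Since $\omega$ is not tested at time $K$, we have $x^K_\omega>0$. This proves (b). No input equals its threshold in a test, and (c) follows.
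\end{proof}

It remains to make the right-hand side constant. For this we use the cycling example of Griewank, Bernt, Radons and Streubel \cite[Section 7]{GBRS15}, tuned so that a very small disturbance ends the cycle.

\begin{prop}\label{clock}
Let a register and $0<\varepsilon\le1/2$ be given. For all sufficiently large $G$, some AVE of dimension $G(d+2Q)+\Lambda$ has a terminating run of length greater than $N^G$. If the AVE matrix of the register is $6$ times a permutation matrix, then the matrix of this AVE can be chosen to satisfy \eqref{eps}. If the register is zero-free as well, then the run can also be taken to be zero-free.
\end{prop}

\begin{proof}
We use the notation of Lemma \ref{counter}. Let $a_1=(1+\varepsilon)/2$. For $1/2\le a\le a_1$, consider the AVE $q=e+aZ|q|$ in $\mathbb R^P$. In the form \eqref{drv}, its matrix and right-hand side are
$$
H_a=-2a(I-aZ)^{-1}Z\quad\text{and}\quad(1-a)^{-1}e .
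$$
The matrix $H_a$ and all the matrices $I-H_aE(q)=(I-aZ)^{-1}(I-aZD(q))$ are nonsingular.

Suppose that an iterate is negative in component $j$ and positive elsewhere. The next iterate satisfies $q_{j+1}=1-aq_j$ and $q_{i+1}=1+aq_i$ for $i\ne j$. Hence
$$
q_j=\xi:=\frac{1-a^P}{(1-a)(1+a^P)},\qquad q_{j+1}=-\mu,\quad\text{where }\mu:=a\xi-1 .
$$
If $0<\mu<1$, all components other than $q_{j+1}$ are positive. In that case, starting from a vector $\tilde q^{\,0}$ that is negative in component $1$ and positive elsewhere, we get iterates $\tilde q^{\,k}$ that are negative in component $k+1$ (modulo $P$) and positive elsewhere. We have $\mu<0$ at $a=1/2$. Since $a_1/(1-a_1)>1$, we have $\mu>0$ at $a=a_1$ for all large $G$. Fix such a $G$.

Put $c^0=e$ if the AVE matrix of the register is $6$ times a permutation matrix, and $c^0=0$ otherwise. Given a small $\delta$, take $B_\delta$, $c^k$ and $x^k$ from Lemma \ref{counter}. Choose $0<\nu<1$ with $\nu\|c^j-c^0\|\le\delta$ for $1\le j\le P$. Then choose $a$, by continuity, so that $0<\mu<\nu$. Note that $\xi>1$. Consider the iteration
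\begin{align}
x&=\nu c^0+B_\delta p+\frac{\nu}{\xi}\sum_{j=1}^P\bar p_j\,(c^j-c^0),\label{cx}\\
q&=(1-a)^{-1}e+H_a\bar p+\tfrac34\delta p_\omega e_2,\label{cq}
\end{align}
where $\bar p$ is related to $q$ as $p$ is related to $x$ in \eqref{drv}. It has the form \eqref{drv}, with a constant right-hand side and the matrix
$$
\widehat B=(B_0\oplus H_a)+O(\delta).
$$
The estimate is uniform in $a$, and $a$ lies in a compact interval. So, for small $\delta$, the matrix $\widehat B$ is nonsingular, and a step from $(x,q)$ is well defined whenever $I-B_0E(x)$ is nonsingular. By Lemma \ref{form}, the iteration is GNM for an AVE with the matrix $\widehat A=I-2\widehat B^{-1}$. Its dimension is $Gd+\Lambda+P$, as stated.

Start from $(\nu x^0,q^0)$ with $q^0=\tilde q^{\,0}$. We claim that for $1\le k\le K$ the $k$th iterate is
$$
(\nu x^k,q^k),\qquad q^k=\tilde q^{\,k}+\nu o_ke_2,
$$
and that $\sign(q^k)=\sign(\tilde q^{\,k})$ for $k<K$. Assume this for all earlier iterates, and let $j\equiv k\pmod P$. The step is well defined by Lemma \ref{counter}(a), and $E(q^{k-1})=e_je_j^T$. Since $o_k=0$ when $j=2$, the proposed $q^k$ gives $\bar p=\xi e_j$. Then \eqref{cx} becomes $x=\nu c^k+B_\delta p$, which holds for $x=\nu x^k$. The last term in \eqref{cq} is $\nu o_ke_2$, so \eqref{cq} holds too. Finally, $\tilde q^{\,k}_2$ is negative only when $j=1$, and then $o_k=0$ unless $k=K$. This proves the claim.

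At time $K$ we have $q^K_2=\nu-\mu>0$, so $q^K>0$. The signs of $q$ change in each of the first $K$ steps, and hence no iterate before the $K$th is a solution. Step $K+1$ is well defined by Lemma \ref{counter}(a). In this step $\bar p=0$ and $p_\omega=0$, so
$$
q=(1-a)^{-1}e,\qquad x=\nu c^0+B_\delta p .
$$
If $c^0=0$, then $x=0$, and we have a solution by \eqref{res}.

Suppose now that the AVE matrix of the register is $A=6\Pi$, with $\Pi$ a permutation matrix. Then $B=-2A^{-1}(I-A^{-1})^{-1}$ satisfies $\|B\|_\infty\le2/5$. Thus $\|B_\delta\|_\infty<1/2$ for small $\delta$, and in step $K+1$
$$
\|x-\nu e\|_\infty\le\frac{\nu\|B_\delta\|_\infty}{1-\|B_\delta\|_\infty}<\nu .
$$
So this iterate is positive. The next one is $(\nu e,(1-a)^{-1}e)$, which is a solution by \eqref{res}. If the register is zero-free, then the run is zero-free by Lemma \ref{counter}(c). Lastly,
$$
\widehat A^{-1}=\Bigl(\tfrac16\Pi^T\oplus\cdots\oplus\tfrac16\Pi^T\oplus\bigl(-\tfrac17I_\Lambda\bigr)\oplus aZ\Bigr)+O(\delta)
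$$
uniformly in $a$. Both norms in \eqref{eps} are therefore at most $a_1+O(\delta)$, which is less than $1/2+\varepsilon$ for small $\delta$.
\end{proof}

We can now prove the lower bounds.

\begin{thm}\label{lower}
For every fixed $\varepsilon$ with $0<\varepsilon\le1/2$,
$$
\liminf_{n\to\infty}T(n)^{1/n}\ge\sqrt6,\qquad
\liminf_{n\to\infty}T_\varepsilon(n)^{1/n}\ge\sqrt5,\qquad
\lim_{n\to\infty}T^*_\varepsilon(n)^{1/n}=2 .
$$
\end{thm}

\begin{proof}
Take a register with parameters $d,N,Q$. For large $n$, apply Proposition \ref{clock} with $G=\lfloor(n-\Lambda)/(d+2Q)\rfloor$. Raise the dimension to $n$ by adding independent equations $3x_j-|x_j|=2$ with $x^0_j=1$. This preserves the length of the run, condition \eqref{eps} and the absence of zeros. We obtain terminating runs whose lengths $k_n$ satisfy $\liminf k_n^{1/n}\ge N^{1/(d+2Q)}$.

The direct sum of $L$ copies of a register is a register with parameters $Ld$, $N^L$ and the same $Q$. It inherits the additional properties in Proposition \ref{clock}. Using it gives the lower bound $N^{L/(Ld+2Q)}$, which tends to $N^{1/d}$ as $L\to\infty$.

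For the register of Lemma \ref{six}, $N^{1/d}=\sqrt6$. For the two registers of Lemma \ref{ring}, the values are $5^{m/(2m+1)}$ and $4^{m/(2m+1)}$, which tend to $\sqrt5$ and $2$ as $m\to\infty$. Finally, $T^*_\varepsilon(n)\le2^n$ by Theorem \ref{generic}.
\end{proof}

Since $T_\varepsilon(n)\le T_{\rm reg}(n)$, this completes the proof of \eqref{main1} and \eqref{main2}.

\begin{remark}
Zero-free runs do not depend on the value given to $\sign(0)$. Theorem \ref{generic} and the last assertion of Theorem \ref{lower} therefore apply also to the version of the method with two signs in \cite{GBRS15,RR20}. For zero-free runs, the worst case jumps from at most $n+1$ iterations when $\|A^{-1}\|_\infty<1/2$ \cite[Theorem 5.1]{RR20} to $2^{n-o(n)}$ iterations when $\|A^{-1}\|_\infty<1/2+\varepsilon$.
\end{remark}

\begin{remark}
By \eqref{res} and continuity, the length of a zero-free terminating run of positive length is unchanged under sufficiently small perturbations of $A$, $b$ and $x^0$. In contrast, a terminating run longer than $2^n$ needs exact zeros. The constructions in this section also use numbers of very different sizes, and we make no claim about their behavior in floating-point arithmetic.
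\end{remark}

\section{Conclusion}
\label{sec5}

We have studied how long GNM can run before it terminates with a solution. Without zero components, the maximum is exactly $2^n$ iterations, and the growth rate $2$ persists under condition \eqref{eps}. The sign $0$, which costs nothing when $A-I$ is a nonsingular $M$-matrix, costs an exponential factor in general. The growth rate lies between $\sqrt5\approx2.236$ and $1+\sqrt2\approx2.414$ when $[A-I,A+I]$ is regular, and between $\sqrt6\approx2.449$ and $(3+\sqrt5)/2\approx2.618$ for arbitrary $A$. We have not determined the exact rates in these two cases.

\end{document}
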